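\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Can an Estimator Detect Latin Hypercube Sampling?\\ A Contiguity Theorem for the Outputs of a Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limit theorems under Latin Hypercube Sampling (LHS) are usually proved for one class of estimators at a time. In this work, we study the joint law of the outputs instead. For a smooth monotone deterministic code with at least four inputs, we prove a dichotomy. If the output is a monotone transform of an additive function, the outputs under LHS and under independent sampling are asymptotically singular. Otherwise they are mutually contiguous, and we find their likelihood ratio. The same conclusion is proved for general codes under three hypotheses. A $Z$-estimator computed from the outputs, however irregular, is then consistent or asymptotically linear under LHS if and only if it is so under independent sampling. Furthermore, we derive the information bound under LHS, which the usual maximum likelihood estimator does not attain in general.
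\end{abstract}

\section{Introduction}

Latin Hypercube Sampling (LHS) \cite{MBC} is a standard replacement for \emph{independent and identically distributed (i.i.d.)} sampling in computer experiments. The asymptotic variance of a sample mean under LHS was found in \cite{Stein}, and Central Limit Theorems (CLT) were proved in \cite{Owen,Loh}. Later work covers quantiles \cite{AW} and stochastic optimization \cite{HdM}. Hakimi \cite{Hakimi} treats $Z$-estimators with a twice differentiable estimating function. His CLT assumes that the estimator is consistent under LHS and that a residual covariance matrix is non-singular, and he asks for extensions to less regular functions and to $M$-estimators.

Each of these results adapts an i.i.d.\ proof to the new design. Yet a $Z$-estimator sees a run only through its estimating function, and often only through the output of the code. This suggests another question: \emph{can the outputs alone reveal that the design was a Latin hypercube?} If they cannot, the i.i.d.\ theorems hold under LHS without being proved again. The inputs certainly reveal the design, and a deterministic code adds no noise that could hide it.

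This paper shows that, for a large class of codes, the outputs cannot reveal the design with certainty. Let $Y=g(X)$, where $g$ is a $C^1$ function on $[0,1]^d$, $d\ge4$, whose partial derivatives do not vanish. Unless $g$ is a monotone transform of an additive function, we prove that the laws of the $n$ outputs under the two designs are mutually contiguous, with log-likelihood ratio
\[
-\frac12\sum_{l}\Big[\log(1-\kappa_l)+\frac{\kappa_l}{1-\kappa_l}\Big(\frac1{\sqrt n}\sum_{i=1}^nh_l(Y_i)\Big)^2\Big]+o_p(1).
\]
Here the $h_l$ are orthonormal functions of the output, and $\kappa_l$ is the sum of the first-order Sobol' indices of $h_l(Y)$. The excluded case is exactly the one in which the non-singularity assumption of \cite{Hakimi} fails for some non-constant real function of the output.

The closest earlier results concern \emph{permutation mixtures}, that is, independent observations from $n$ given laws listed in random order. Han and Niles-Weed \cite{HN} proved that such a mixture is contiguous to its i.i.d.\ counterpart when the laws overlap; see \cite{TP} for an earlier special case and \cite{LH} for sharper bounds. These results apply to a sufficiently noisy code, conditionally on the design. For a deterministic code the $n$ laws are point masses, so they do not apply. Without noise, sums of independent permutations of a finite abelian group have been studied in depth \cite{DHT,EMM,BGGJ}, using the group structure. Our results need neither noise nor algebraic structure, and they identify the likelihood ratio. Limits of the same Gaussian quadratic type occur for random permanents in \cite{HLP}.

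The proof starts from the chain rule for the divergence, as in \cite{Stam,DHT}. Used alone, this gives a bound that diverges as the design fills up. We remove the divergence with a self-consistent equation in the spirit of the cavity method \cite{MPV}. The last runs are handled by a pigeonhole argument on entropy increments, related to the one in \cite{Montanari}, combined with exchanges of single inputs between runs.

Section \ref{sec:not} fixes the notation and recalls the tools that we use. Section \ref{sec:code} states the hypotheses on the code. The contiguity theorems are proved in Section \ref{sec:main}. Section \ref{sec:app} applies them to $Z$-estimators, to smooth monotone codes and to efficient estimation.

\section{General notations, definitions, and basic properties}\label{sec:not}

Let $d\ge2$ be fixed and let $X=(X_1,\dots,X_d)$ have the uniform law $\lambda$ on $[0,1]^d$. A \emph{code} is a Markov kernel from $[0,1]^d$ to a standard Borel space $\cY$; this includes deterministic codes $Y=g(X)$. We denote by $\pi$ the law of a run $(X,Y)$, by $P$ the law of $Y$, and by $\pi(dx|y)$ the conditional law of $X$. We set
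\[
Tf(y)=\int f(x)\,\pi(dx|y).
\]
If the input has density $f$ with respect to $\lambda$, the output has density $Tf$ with respect to $P$. All Hilbert norms are written $\|\cdot\|$, and $[t]=\{1,\dots,t\}$.

The \emph{strata} of an input are the $n$ intervals $((a-1)/n,a/n]$. In an LHS design $X^{(1)},\dots,X^{(n)}$, the strata of each input are assigned to the runs by a uniform random permutation. The $d$ permutations are independent, and the entries are independent and uniform within their strata. Given the design, the outputs $Y_1,\dots,Y_n$ are drawn independently from the code. We denote by $Q_{n,m}$ the law of $(Y_1,\dots,Y_m)$ and by $L_{n,m}$ its density with respect to $P^m$. We write $Q_n=Q_{n,n}$.

For a set $V$ of $r\ge1$ runs, let $1+e_{V,j}(x_j)$ be the uniform density on the $r$ strata of input $j$ that these runs occupy. We put
\[
f_V=\prod_{j=1}^d(1+e_{V,j}),\qquad e_V=\sum_{j=1}^de_{V,j},\qquad w_V=f_V-1-e_V.
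\]
Note that $f_V\le(n/r)^d$, that $e_V=r^{-1}\sum_{i\in V}e_{\{i\}}$ and that $e_{[n]}=0$. Given the runs outside $V$, the runs in $V$ form an LHS on the remaining strata, and each has input density $f_V$.

The following bound is a weak form of a result of Owen \cite{Owen97}.

\begin{proposition}\label{p:var}
Consider an LHS on $N$ given strata of each input, and a Hilbert-valued function of one run with variance $\sigma^2$. Its sum over $t\le N$ runs has variance at most $2t\sigma^2$.
\end{proposition}

\emph{Proof.} Let $N\ge2$. For one input, the conditional expectation operator from one run to another is the identity on constants, is $-1/(N-1)$ on centered functions of the stratum, and vanishes on the orthogonal complement of these two spaces. The tensor product of the $d$ operators thus has norm at most $1/(N-1)$ on centered functions. Each covariance is therefore at most $\sigma^2/(N-1)$. $\blacksquare$

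A sequence of laws $\mu_n$ is \emph{contiguous} to $\nu_n$ if $\nu_n(A_n)\to0$ implies $\mu_n(A_n)\to0$. This holds when the Kullback--Leibler divergence is bounded, since $\mu(A)\log(1/\nu(A))\le\KL(\mu\|\nu)+\log2$. The sequences are \emph{asymptotically singular} if their total variation distance tends to $1$. We use Le Cam's lemmas \cite[Chapter 6]{vdV} in the following form. Suppose that $(\tau_n,d\mu_n/d\nu_n)$ tends in law under $\nu_n$ to $(\tau,\Lambda)$, with $\Lambda>0$ and $\E\Lambda=1$. Then the sequences are mutually contiguous, and the limit law of $\tau_n$ under $\mu_n$ is $A\mapsto\E[\one_A(\tau)\Lambda]$.

We also use two moment inequalities. First, a sum of $r$ i.i.d.\ copies of a centered Hilbert-valued variable $c$ has third moment at most $Cr^{3/2}\E\|c\|^3$ (Marcinkiewicz--Zygmund). By Hoeffding's comparison \cite[Proposition A.1.9]{vdVW}, the same bound holds for $r$ draws without replacement from a centered finite population. Second, real martingale differences satisfy $\E|\sum_t D_t|^{3/2}\le2\sum_t\E|D_t|^{3/2}$ \cite{vBE}.

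\section{Definitions and properties of the code}\label{sec:code}

Let $\cA\subset L^2(\lambda)$ be the space of centered additive functions $\sum_ja_j(x_j)$, and let $S:\cA\to L^2(P)$ be the restriction of $T$. We define $K=SS^*$ and $J=S^*S$, so that $0\le K\le I$. For centered $h\in L^2(P)$,
\[
Kh(Y)=\sum_{j=1}^d\E\big[\E[h(Y)|X_j]\,\big|\,Y\big].
\]
For a centered vector $h$, the matrix $R_h=\E[h\,((I-K)h)^T]$ is the residual covariance of \cite{Stein,Loh,Hakimi}.

For $A\subset[d]$, let $\rho_A(x_A,y)$ be the density of $(X_A,Y)$ with respect to the product of its two marginals, when it exists. Our first two hypotheses say that a few inputs do not determine the output.

\begin{description}
\item[(H1)] Each $\rho_j$ exists, and $\int\rho_j(x_j,y)^3P(dy)\le B$ for almost every $x_j$.
\item[(H2)] For some integer $s$ with $2\le s\le d$, each $\rho_A$ with $|A|=s$ exists and $\iint\rho_A^2\,dx_A\,dP\le B$.
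\end{description}

Both hold, with $s=d$, for every code with finitely many output values. The third hypothesis is needed only for the last few runs. Take $k+1$ i.i.d.\ runs and set, for $F\in L^2(P^{k+1})$,
\[
\cE(F)=\inf_G\E\big(F(Y_0,\dots,Y_k)-G(X^{(0)},\dots,X^{(k)})\big)^2.
\]
The infimum is over the functions $G$ that are unchanged when the values of any one input are permuted among the runs. Thus $\cE(F)=0$ means that $F$ is conserved when runs exchange inputs.

\begin{description}
\item[(H3)] There are $k\ge1$ and $U\subset\cY^k$ with $P^k(U)\ge1/B$ such that, for all $F\in L^2(P^{k+1})$,
\begin{equation}\label{eq:H3}
\int_U\iint_{\cY\times\cY}\big(F(y,z)-F(y',z)\big)^2P(dy)P(dy')P^k(dz)\le B\,\cE(F).
\end{equation}
\end{description}

Under (H1), define $\varphi(y)\in\cA$ by $\varphi(y)(x)=\sum_j(\rho_j(x_j,y)-1)$. Then
\[
Sa(y)=\langle\varphi(y),a\rangle,\qquad\E\varphi(Y)=0,\qquad\E\|\varphi(Y)\|^3\le C.
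\]
So $J$ is the covariance operator of $\varphi(Y)$, and $J$ and $K$ are trace class. We denote by $\kappa_l$ their positive eigenvalues and by $h_l$ corresponding orthonormal eigenfunctions of $K$. Since $S^*h$ is the projection of $h(Y)$ on $\cA$, we have $\|K\|=1$ if and only if some non-constant $h\in L^2(P)$ makes $h(Y)$ an additive function of $X$. Equivalently, $R_h=0$ for some centered real $h\ne0$.

Up to the end of Section \ref{sec:main}, constants $C$ depend only on $d,s,B,k$ and, when $\|K\|<1$, on a lower bound for $1-\|K\|$. We write
\[
\eta_r=r^{-2}+n^{d-s}r^{-d},\qquad\beta=\frac{d-s}{d-1},
\]
and we denote by $\rho_j^n(x_j,y)$ the average of $\rho_j(\cdot,y)$ over the stratum of $x_j$.

\begin{proposition}\label{p:mom}
Assume (H1) and (H2). Let $c(x,y)$ be Hilbert-valued with $\|c\|\le1$, and put $T_cf(y)=\int f(x)c(x,y)\pi(dx|y)$. For every set $V$ of $r$ runs,
\[
\E\int\|T_ce_V\|^3dP\le Cr^{-3/2},\qquad\E\int\|T_cw_V\|^2dP\le C\eta_r.
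\]
In particular,
\begin{equation}\label{eq:crude}
\E\|Tf_V-1\|^2\le C(r^{-1}+\eta_r).
\end{equation}
\end{proposition}

\emph{Proof.} Fix $y$ and $j$. To a stratum $\sigma$ attach the vector $n\int_{x_j\in\sigma}c(x,y)\pi(dx|y)$, whose norm is at most $\rho^n_j(\sigma,y)$. Then $T_ce_{V,j}(y)$ is the centered mean of $r$ of these vectors drawn without replacement. Its third moment is at most $Cr^{-3/2}\int\rho_j(x_j,y)^3dx_j$, and (H1) gives the first bound.

Next, $w_V$ is the sum of the products $\prod_{j\in A}e_{V,j}$ over $|A|\ge2$. As vectors indexed by the strata, the $e_{V,j}$ are independent and centered, with covariance matrix
\[
\frac{n-r}{r}\,\frac{n}{n-1}\Big(I-\frac{\one\one^T}n\Big)\le\frac nr\,I.
\]
Summing over the $n^{|A|}$ cells $\sigma$ defined by the inputs in $A$, we get
\[
\E\int\Big\|T_c\prod_{j\in A}e_{V,j}\Big\|^2dP\le\Big(\frac nr\Big)^{|A|}\int\sum_\sigma\pi(\sigma|y)^2P(dy).
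\]
For $|A|\le s$, the last integral is at most $Bn^{-|A|}$ by (H2) and Jensen's inequality. It decreases when the cells are refined, so it is at most $Bn^{-s}$ for $|A|>s$. The right-hand side is thus at most $Br^{-2}$ in the first case and $Bn^{-s}(n/r)^d$ in the second. $\blacksquare$

\section{Likelihood of the outputs under LHS}\label{sec:main}

Let $q_t$ be the conditional density of $Y_{t+1}$ given $Y_1,\dots,Y_t$ under LHS, so that $L_{n,m}=\prod_{t<m}q_t(Y_{t+1})$. With $V=\{t+1,\dots,n\}$,
\begin{equation}\label{eq:q}
q_t=\E[Tf_V\,|\,Y_1,\dots,Y_t].
\end{equation}
Thus \eqref{eq:crude} bounds $\E\|q_t-1\|^2$, but the terms $1/r$ sum to $\log n$. To do better, we must find what the past outputs say about the main effects $e_V$ of the unused strata.

Let $\Pi_n$ be the projection of $\cA$ on the subspace $\cA_n$ of functions whose components are constant on strata. We put $S_n=S\Pi_n$, $K_n=S_nS_n^*$, $J_n=S_n^*S_n$ and $\varphi_n=\Pi_n\varphi$. When $\|K\|<1$, we define
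\[
W_t=\sum_{i\le t}\varphi_n(Y_i),\qquad M_t=(nI-tJ_n)^{-1},\qquad\zeta_t=-S_nM_tW_t\in L^2(P).
\]
Since $\|J_n\|=\|K_n\|\le\|K\|$, we have $\|M_t\|\le C/n$. By Proposition \ref{p:var}, $\E\|\zeta_t\|^2\le C/n$.

\begin{proposition}\label{p:pred}
Assume (H1), (H2) and $\|K\|<1$. Let $\delta>0$, $\delta n\le t<n$ and $r=n-t$. Then, under LHS,
\[
\E\|q_t-1-\zeta_t\|^2\le C_\delta\,(r^{-4/3}+\eta_r).
\]
\end{proposition}

\emph{Proof.} Constants may depend on $\delta$ in this proof. Put $\epsilon=r^{-4/3}+\eta_r$, $V=\{t+1,\dots,n\}$, $V'=V\cup\{t\}$ and $v=Te_V$. Define $b(x)\in L^2(P)$ by
\[
b(x)(y)=\varphi_n(y)(x)=\sum_j(\rho_j^n(x_j,y)-1).
\]
By (H1), $\|b(x)\|\le C$. Since $b(X^{(i)})=Te_{\{i\}}$ and $e_{[n]}=0$,
\begin{equation}\label{eq:latin}
\sum_{i\le t}b(X^{(i)})=-rv.
\end{equation}
We have $\int b(x)\pi(dx|y)=S_n\varphi_n(y)$. Hence $u(x,y)=b(x)-S_n\varphi_n(y)$ is bounded in $L^2(P)$, and $\Gamma=T_u$ satisfies $\Gamma1=0$. For $a\in\cA_n$,
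\begin{equation}\label{eq:Gamma}
\int\Gamma a\,dP=S_na-S_nS_n^*S_na=(I-K_n)Ta.
\end{equation}

\emph{Step 1: one run.} Given the first $t-1$ runs, $Y_t$ has density $Z=Tf_{V'}$. By Bayes' formula, the conditional mean of $u(X^{(t)},Y_t)$ given these runs and $Y_t$ is
\[
\bar u=\Gamma f_{V'}(Y_t)/Z(Y_t).
\]
Let us show that
\begin{equation}\label{eq:one}
\E\|\bar u-\Gamma e_V(Y_t)\|^2\le C\epsilon.
\end{equation}
Given the strata of $V$, $Y_t$ has density $Tf_{[t]}\le\delta^{-d}$. So Proposition \ref{p:mom} gives
\begin{equation}\label{eq:third}
\E\|\Gamma e_V(Y_t)\|^3\le Cr^{-3/2}.
\end{equation}
Let $\Omega=\{1/2\le Z(Y_t)\le2\}$. Where $Z\notin[1/2,2]$, one of $|Te_{V'}|$ and $|Tw_{V'}|$ exceeds $1/4$, and so $Z\le C(|Te_{V'}|^3+|Tw_{V'}|^2)$. Therefore $\Pb(\Omega^c)\le C(r^{-3/2}+\eta_r)$. As $\bar u$ is bounded, \eqref{eq:third} and the inequalities of H\"older and Young show that $\Omega^c$ contributes at most
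\[
C\,\Pb(\Omega^c)+Cr^{-1}\Pb(\Omega^c)^{1/3}\le C\epsilon
\]
to \eqref{eq:one}. On $\Omega$ we write
\[
\bar u-\Gamma e_{V'}(Y_t)=\frac{\Gamma w_{V'}-(Z-1)\Gamma e_{V'}}{Z}(Y_t).
\]
There $(Z-1)^6\le(Z-1)^2$. By H\"older's inequality and Proposition \ref{p:mom}, the second moment of this term on $\Omega$ is at most $C\eta_r+Cr^{-1}(r^{-1}+\eta_r)^{1/3}\le C\epsilon$.

Finally, $e_{V'}-e_V=(e_{\{t\}}-e_V)/(r+1)$. We have $\|\Gamma e_{\{t\}}(Y_t)\|\le C\sum_j\rho_j^n(X^{(t)}_j,Y_t)$, and each summand has second moment $\iint(\rho^n_j)^3\le B$. With \eqref{eq:third}, replacing $e_{V'}$ by $e_V$ costs at most $Cr^{-2}$. This proves \eqref{eq:one}.

\emph{Step 2: sum over the runs.} Let $D_i=u(X^{(i)},Y_i)-\Gamma e_V(Y_i)$. By \eqref{eq:one}, $\E[D_t|Y_1,\dots,Y_t]$ has second moment at most $C\epsilon$. The same holds for every $D_i$ with $i\le t$, because permuting the first $t$ runs changes neither their law nor $e_V$. Hence
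\begin{equation}\label{eq:sumD}
\E\Big\|\E\Big[\sum_{i\le t}D_i\,\Big|\,Y_1,\dots,Y_t\Big]\Big\|^2\le Cn^2\epsilon.
\end{equation}
On the other hand, \eqref{eq:latin} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:cavity}
\sum_{i\le t}D_i=-(nI-tK_n)v-S_nW_t-\Xi,\qquad\Xi=\sum_{i\le t}\Big(\Gamma e_V(Y_i)-\int\Gamma e_V\,dP\Big).
\end{equation}
To bound $\Xi$, condition on the strata of $V$ and put $\alpha=\int\|\Gamma e_V\|^2dP$ and $\alpha'=\|Tf_{[t]}-1\|^2$. The conditional variance of $\Xi$ is at most $Cn\alpha$ by Proposition \ref{p:var}. Its conditional mean $t\int\Gamma e_V\,(Tf_{[t]}-1)\,dP$ has squared norm at most $n^2\alpha\alpha'$. We know that $\E\alpha^{3/2}\le Cr^{-3/2}$, that $\alpha'\le C$, and that $\E\alpha'\le C/n$ by \eqref{eq:crude}. H\"older's inequality yields
\[
\E\|\Xi\|^2\le Cnr^{-1}+Cn^2r^{-1}n^{-1/3}\le Cn^2\epsilon.
\]
Now take conditional expectations in \eqref{eq:cavity} and apply $(nI-tK_n)^{-1}$, which has norm at most $C/n$. Since $(nI-tK_n)^{-1}S_n=S_nM_t$, \eqref{eq:sumD} gives
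\[
\E\big\|\E[v|Y_1,\dots,Y_t]-\zeta_t\big\|^2\le C\epsilon.
\]
We conclude by \eqref{eq:q}, because $Tf_V=1+v+Tw_V$ and $\E\|Tw_V\|^2\le C\eta_r$. $\blacksquare$

Let us now define the limiting likelihood ratio. When $\|K\|<1$, put $\overline W_m=m^{-1/2}\sum_{i\le m}\varphi(Y_i)$, $\xi_{m,l}=m^{-1/2}\sum_{i\le m}h_l(Y_i)$ and
\begin{equation}\label{eq:Lambda}
\begin{split}
\log\Lambda_m&=-\tfrac12\log\det(I-J)-\tfrac12\langle\overline W_m,(I-J)^{-1}\overline W_m\rangle\\
&=-\frac12\sum_l\Big[\log(1-\kappa_l)+\frac{\kappa_l}{1-\kappa_l}\,\xi_{m,l}^2\Big].
\end{split}
\end{equation}
Under $P^m$, the CLT in $\cA$ shows that $\Lambda_m$ tends in law to the variable $\Lambda$ obtained by replacing the $\xi_{m,l}$ with independent standard normal variables $\xi_l$. A Gaussian integration gives $\E\Lambda=1$, and $\Lambda>0$.

\begin{theorem}\label{t:most}
Assume (H1) and (H2), and let $m=m_n\le n$ with $m/n\to1$.
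\begin{enumerate}
\item If $\|K\|=1$, then $Q_{n,m}$ and $P^m$ are asymptotically singular.
\item If $\|K\|<1$, then
\[
\KL(Q_{n,m}\|P^m)\le C+C\Big(\frac{n^\beta}{n-m+1}\Big)^{d-1}.
\]
\item If $\|K\|<1$ and $(n-m)/n^\beta\to\infty$, then $Q_{n,m}$ and $P^m$ are mutually contiguous, and $\log L_{n,m}=\log\Lambda_m+o_p(1)$ under both.
\end{enumerate}
In particular, if $s=d$, then $Q_n$ is contiguous to $P^n$ if and only if $\|K\|<1$.
\end{theorem}

\emph{Proof.} 1. There is a centered $h$ of norm one with $h(Y)=a(X)$ and $a\in\cA$. Under LHS, the sum of $\Pi_na$ over all $n$ runs is zero. Hence
\[
\sum_{i\le m}h(Y_i)=\sum_{i\le m}(a-\Pi_na)(X^{(i)})-\sum_{i>m}\Pi_na(X^{(i)}),
\]
which is $o_p(\sqrt n)$ by Proposition \ref{p:var}. Under $P^m$, the same sum divided by $\sqrt n$ is asymptotically standard normal.

2. By the chain rule and the inequality $\KL\le\chi^2$,
\begin{equation}\label{eq:chain}
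\KL(Q_{n,m}\|P^m)\le\sum_{t<m}\E\|q_t-1\|^2.
\end{equation}
For $t<n/2$, each term is at most $C/n$ by \eqref{eq:crude} and \eqref{eq:q}. For $t\ge n/2$, it is at most $C(n^{-1}+r^{-4/3}+\eta_r)$ by Proposition \ref{p:pred}. It remains to sum over $r\ge n-m+1$.

3. The sum in \eqref{eq:chain} is now bounded, so $Q_{n,m}$ is contiguous to $P^m$. We proceed in three steps.

\emph{Step 1: a computation under $P^m$.} Put $z_t=\zeta_t(Y_{t+1})=-\langle\varphi_n(Y_{t+1}),M_tW_t\rangle$. Then $\E|z_t|^3\le Cn^{-3/2}$, so $\sum|z_t|^3=o_p(1)$ and $\sum z_t^2=O_p(1)$. The martingale inequality of Section \ref{sec:not} gives $\sum(z_t^2-\|\zeta_t\|^2)=o_p(1)$. Since $M_{t+1}-M_t=M_tJ_nM_t+O(n^{-3})$ in operator norm,
\[
\langle W_{t+1},M_{t+1}W_{t+1}\rangle-\langle W_t,M_tW_t\rangle=-2z_t+\|\zeta_t\|^2+\langle\varphi_n(Y_{t+1}),M_t\varphi_n(Y_{t+1})\rangle
\]
up to an error $O(n^{-3/2})$ in $L^1$. By the same martingale inequality, the last terms sum to
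\[
\sum_{t<m}\mathrm{tr}(M_tJ_n)+o_p(1)=-\log\det(I-J_n)+o_p(1).
\]
Moreover $\E\|\varphi_n-\varphi\|^2=\mathrm{tr}((I-\Pi_n)J)\to0$, so $J_n\to J$ in trace norm. Summing over $t<m$, we obtain
\begin{equation}\label{eq:z}
\sum_{t<m}\big(z_t-\tfrac12z_t^2\big)=\log\Lambda_m+o_p(1).
\end{equation}
By contiguity, \eqref{eq:z} and the bounds on $\sum|z_t|^3$ and $\sum z_t^2$ also hold under $Q_{n,m}$.

\emph{Step 2: the remainder under $Q_{n,m}$.} Let $\Delta_t=q_t-1-\zeta_t$. For $\delta\le1/2$, the indices $t<\delta n$ contribute at most $C\delta+o(1)$ to $\sum_{t<m}\E\|\Delta_t\|^2$. The others contribute $o(1)$ by Proposition \ref{p:pred}. So this sum tends to zero.

Where $q_t>2$ and $|\zeta_t|\le1/2$, we have $\Delta_t\ge q_t/4$ and thus $q_t\le8\Delta_t^2$. Consequently, with probability tending to one, $q_t(Y_{t+1})\le2$ for all $t<m$. Let $d_t=(\Delta_t\one_{q_t\le2})(Y_{t+1})$. Given $Y_1,\dots,Y_t$, its second moment is at most $2\|\Delta_t\|^2$. Since $\int\Delta_tdP=0$, its conditional mean satisfies
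\[
\Big|\int\Delta_t\,(q_t\one_{q_t\le2}-1)\,dP\Big|\le\|\Delta_t\|\,\|q_t-1\|.
\]
By the Cauchy--Schwarz inequality and the orthogonality of martingale differences, $\sum d_t=o_p(1)$ and $\sum d_t^2=o_p(1)$. With probability tending to one, $\log L_{n,m}=\sum\log(1+z_t+d_t)$. Expanding the logarithm and using \eqref{eq:z}, we get $\log L_{n,m}=\log\Lambda_m+o_p(1)$ under $Q_{n,m}$.

\emph{Step 3: return to $P^m$.} Choose $\epsilon_n\to0$ such that $\Omega_n=\{|\log(L_{n,m}/\Lambda_m)|\le\epsilon_n\}$ has $Q_{n,m}$-probability tending to one. For $c\ge1$,
\[
\int_{\Omega_n}(\Lambda_m\wedge c)\,dP^m\ge e^{-\epsilon_n}Q_{n,m}(\Omega_n\cap\{\Lambda_m\le c\}),
\]
whereas the integral over the whole space tends to $\E(\Lambda\wedge c)\le1$. Thus
\[
\limsup_n\int_{\Omega_n^c}(\Lambda_m\wedge1)\,dP^m\le\limsup_nQ_{n,m}(\Lambda_m>c).
\]
The right-hand side vanishes for large $c$, because $\Lambda_m\le\det(I-J)^{-1/2}$. As $\Lambda>0$, we get $P^m(\Omega_n^c)\to0$. The expansion therefore holds under $P^m$, and Le Cam's lemmas give mutual contiguity. $\blacksquare$

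Theorem \ref{t:most} cannot be extended to all $n$ runs without a further hypothesis. Indeed, let $d\ge3$ and $Y=X_1+\dots+X_d\bmod1$. Then (H1) and (H2) hold with $s=d-1$, and $K=0$. However, $\sum_iY_i\bmod1$ is uniform under $P^n$, while it equals $dn/2+O_p(n^{-1/2})\bmod1$ under LHS. Hypothesis (H3) rules out conserved quantities of this kind. It implies that even the last output is nearly independent of the others. We denote mutual information by $\mathbb I$.

\begin{proposition}\label{p:last}
Assume (H1), (H2) and (H3). Then, under LHS and for large $n$,
\[
\mathbb I(Y_1;Y_2,\dots,Y_n)\le Cn^{-s/(2d)}(\log n)^2.
\]
\end{proposition}

\emph{Proof.} \emph{Step 1: an entropy bound.} Let $\cS_N$ be the collection of strata occupied by the runs in $[N]$. For such a collection $\cS$, let $D_\cS$ be the density, with respect to $P^N$, of the outputs of an LHS on $\cS$. Put
\[
\Phi_N=\E\log D_{\cS_N}(Y_1,\dots,Y_N)\ge0.
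\]
Given $\cS_N$ and $Y_{r+1},\dots,Y_N$, the density of $Y_r$ is a conditional expectation of $Tf_{[r]}$. The chain rule, the inequality $\KL\le\log(1+\chi^2)$, Jensen's inequality and \eqref{eq:crude} give
\begin{equation}\label{eq:Phi}
\Phi_N\le\sum_{r=1}^n\log\big(1+Cr^{-1}+Cn^{d-s}r^{-d}\big)\le C\big(\log n+n^{1-s/d}\big).
\end{equation}
Here we used that $\int_0^\infty\log(1+ar^{-d})\,dr$ is a finite multiple of $a^{1/d}$.

\emph{Step 2: the increments.} Let $p=k+1$ and $N\ge n/2$. Condition on $\cS_N$ and $Y_{p+1},\dots,Y_N$. Let $\mu$ be the conditional density of $(X^{(1)},\dots,X^{(p)})$ with respect to $\lambda^p$, and $\bar\mu$ that of $(Y_1,\dots,Y_p)$ with respect to $P^p$. The first $p$ runs have conditional law $\mu\,\pi^p$. Permuting one input among these runs preserves both the law of the design and the conditioning variables. So $\sqrt\mu$ is admissible as $G$ in the definition of $\cE$. Since $\KL$ dominates the squared Hellinger distance,
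\begin{equation}\label{eq:aN}
a_N:=\E\,\KL(\mu\,\pi^p\|\bar\mu\,\pi^p)\ge\E\int(\sqrt\mu-\sqrt{\bar\mu})^2d\pi^p\ge\E\,\cE(\sqrt{\bar\mu}).
\end{equation}
Given $\cS_N$ alone, the first $p$ input vectors have the constant density $c_N=\prod_{i=0}^{p-1}(n/(N-i))^d$ on their support. Let $\cS'$ be the strata of runs $p+1,\dots,N$. Bayes' formula gives
\[
\frac{\mu(X^{(1)},\dots,X^{(p)})}{\bar\mu(Y_1,\dots,Y_p)}=c_N\,\frac{D_{\cS'}(Y_{p+1},\dots,Y_N)}{D_{\cS_N}(Y_1,\dots,Y_N)}.
\]
Therefore $a_N=\log c_N+\Phi_{N-p}-\Phi_N$.

We average this identity over $n-M<N\le n$, with $M=\lceil n^{1-s/(2d)}\rceil$. In this range $\log c_N\le CM/n$, and the differences of $\Phi$ sum to at most $p\max_N\Phi_N$. By \eqref{eq:Phi}, some $N$ in this range satisfies
\[
a_N\le Cn^{-s/(2d)}\log n.
\]
We fix this $N$.

\emph{Step 3: use of (H3).} Let $q$ be the conditional density of $Y_1$ given $\cS_N$ and $Y_2,\dots,Y_N$, and put $H=1-(\int\sqrt q\,dP)^2\in[0,1]$. The function $\bar\mu$ is the product of $q$ and the conditional density of $(Y_2,\dots,Y_p)$. So \eqref{eq:H3} with $F=\sqrt{\bar\mu}$, together with \eqref{eq:aN}, gives
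\[
2\,\E[H\,\one_U(Y_2,\dots,Y_p)]\le Ba_N.
\]
By exchangeability, we may replace $\one_U(Y_2,\dots,Y_p)$ by its average $\bar U$ over $\lfloor(N-1)/k\rfloor$ disjoint $k$-tuples of indices in $\{2,\dots,N\}$. Any $2k$ runs have joint density at most $1+C/n$ with respect to $\pi^{2k}$. Hence $\E\bar U=P^k(U)+O(1/n)$ and $\Var\,\bar U=O(1/n)$. Thus $\Pb(\bar U<1/(2B))\le C/n$, and $\E H\le C(a_N+1/n)$.

We have $\|\sqrt q-1\|^2\le2H$. Also $q\le n^d$, since $q$ is a conditional expectation of $Tf_{\{1\}}$. On $[0,n^d]$ one has $x\log x-x+1\le C(\log n)(\sqrt x-1)^2$. It follows that
\[
\mathbb I(Y_1;\cS_N,Y_2,\dots,Y_N)=\E\int q\log q\,dP\le Cn^{-s/(2d)}(\log n)^2.
\]
Given $\cS_N$, the runs after $N$ are independent of the first $N$. So the left-hand side equals $\mathbb I(Y_1;\cS_N,Y_2,\dots,Y_n)$, which is at least $\mathbb I(Y_1;Y_2,\dots,Y_n)$. $\blacksquare$

\begin{theorem}\label{t:all}
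Assume (H1), (H2) with $s\ge3d/4$, and (H3). Then $\|K\|<1$, the laws $Q_n$ and $P^n$ are mutually contiguous, and under both
\[
\log\frac{dQ_n}{dP^n}=\log\Lambda_n+o_p(1).
\]
\end{theorem}

\emph{Proof.} If $h(Y)$ is additive, then $F=\sum_{i=0}^kh(y_i)$ has $\cE(F)=0$, and (H3) forces $h$ to be constant. So $\|K\|<1$.

The inequality $\beta<s/(2d)$ is equivalent to $2d^2<s(3d-1)$. It follows from $s\ge3d/4$ when $d\ge4$, and from $s=d$ when $d\in\{2,3\}$. Take $n-m=\lceil n^\beta\log n\rceil$. By the chain rule, exchangeability and Proposition \ref{p:last},
\[
\KL(Q_n\|Q_{n,m}\otimes P^{n-m})=\sum_{t=m}^{n-1}\mathbb I(Y_{t+1};Y_1,\dots,Y_t)\le(n-m)\,\mathbb I(Y_1;Y_2,\dots,Y_n)\to0.
\]
By Pinsker's inequality, $L_{n,n}-L_{n,m}\to0$ in $L^1(P^n)$. Also $\log\Lambda_n-\log\Lambda_m=o_p(1)$ under $P^n$. We conclude by assertion 3 of Theorem \ref{t:most} and Le Cam's lemmas. $\blacksquare$

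\emph{Remark.} Theorem \ref{t:all} remains true when the code depends on $n$, provided that $d,s,B,k$ are fixed and $J$ converges in trace norm to an operator of norm less than one. Indeed, the constants are then uniform, $\mathrm{tr}((I-\Pi_n)J)$ still tends to zero, and $\overline W_n$ satisfies the CLT because $\E\|\varphi\|^3$ is bounded.

\section{Application: $Z$-estimation from the outputs of a code}\label{sec:app}

\subsection{Transfer of limit theorems}

Let $\hat\theta_n$ be any measurable function of $(Y_1,\dots,Y_n)$ with values in a Euclidean space, for instance a zero of $\Psi_n(\theta)=n^{-1}\sum_i\psi_\theta(Y_i)$. We say that it has \emph{influence function} $\iota$ if $\iota$ is centered, square integrable, and
\[
\sqrt n(\hat\theta_n-\theta_0)=n^{-1/2}\sum_{i\le n}\iota(Y_i)+o_p(1).
\]

\begin{corollary}\label{c:transfer}
Under the hypotheses of Theorem \ref{t:all}, the following properties hold.
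\begin{enumerate}
\item The estimator $\hat\theta_n$ is consistent under LHS if and only if it is consistent under i.i.d.\ sampling. Its rates of convergence in probability are the same.
\item It has influence function $\iota$ under LHS if and only if it does under i.i.d.\ sampling. In that case, $\sqrt n(\hat\theta_n-\theta_0)$ tends in law to $\mathcal N(0,R_\iota)$ under LHS.
\item Let $\tau_n$ be a statistic of the outputs such that $(\tau_n,(\xi_{n,l})_l)$ tends in law to $(\tau,(\xi_l)_l)$ under i.i.d.\ sampling. Then it also converges under LHS. In the new limit, the $\xi_l$ are independent with laws $\mathcal N(0,1-\kappa_l)$, and the conditional law of $\tau$ given $(\xi_l)_l$ is unchanged.
\end{enumerate}
\end{corollary}

\emph{Proof.} The equivalences follow from mutual contiguity. In assertion 3, the convergence holds jointly with that of $\Lambda_n$, since the tails of the series \eqref{eq:Lambda} are uniformly small in $L^1(P^n)$. By Le Cam's lemmas, the limit under LHS has density $\Lambda$ with respect to the i.i.d.\ limit. This density depends only on the $\xi_l$ and changes their variances to $1-\kappa_l$. Taking $\tau_n=n^{-1/2}\sum_i\iota(Y_i)$ gives a Gaussian limit with covariance $\E[\iota\iota^T]-\sum_l\kappa_l\E[\iota h_l]\E[\iota h_l]^T=R_\iota$. $\blacksquare$

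No condition is placed on $\psi_\theta$. Thus the i.i.d.\ theorems for Lipschitz $Z$- and $M$-estimators \cite[Theorems 5.21 and 5.23]{vdV} hold under LHS with covariance $R_\iota$, and the cube-root rates of \cite{KP} are preserved. For these codes, this gives the extensions asked for in \cite{Hakimi} and removes the separate assumption of consistency under LHS. By assertion 3, a statistic that is asymptotically independent of the sample means has the same limit law under both designs.

\subsection{Smooth monotone codes}

Let us now verify the hypotheses for the deterministic codes of the introduction.

\begin{theorem}\label{t:mono}
Let $d\ge4$ and $Y=g(X)$, where $g:[0,1]^d\to\mathbb R$ is $C^1$ and no partial derivative of $g$ vanishes on the closed cube. Exactly one of the following holds.
\begin{enumerate}
\item The function $g$ is a strictly monotone transform of an additive function, and $Q_n$ and $P^n$ are asymptotically singular.
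\item The hypotheses of Theorem \ref{t:all} hold with $s=d-1$, and $Q_n$ and $P^n$ are mutually contiguous.
\end{enumerate}
\end{theorem}

\emph{Proof.} Constants now depend on $g$. After reflecting some inputs, all partial derivatives are positive. Let $[g_0,g_1]$ be the range of $g$, and $\varepsilon(y)=\min(y-g_0,g_1-y)$.

\emph{Hypotheses (H1) and (H2).} The level set $\{g=y\}$ lies within distance $C\varepsilon(y)$ of a corner of the cube. Solving $g(x)=y$ for one input outside $A$ shows that, for $|A|\le d-1$, the Lebesgue density of $Y$ given $X_A$ is at most $C\varepsilon^{d-1-|A|}$.

For a lower bound, take the diagonal point $(a,\dots,a)$ of the level set, which satisfies $\min(a,1-a)\ge c\,\varepsilon(y)$. If $x_1,\dots,x_{d-1}$ are within $c'\varepsilon(y)$ of $a$, then $g(x)=y$ has a solution $x_d\in(0,1)$. So the density of $Y$ lies between $c\,\varepsilon^{d-1}$ and $C\varepsilon^{d-1}$, and $\rho_A\le C\varepsilon^{-|A|}$. Since $\int\rho_A\,dx_A=1$, we get, for $|A|=d-1$,
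\[
\int\rho_j^3\,dP\le C\int\varepsilon^{d-4}dy<\infty,\qquad\iint\rho_A^2\,dx_A\,dP\le C\int\varepsilon^{1-d}dP<\infty.
\]

\emph{The additive case.} Following Leontief \cite{Leontief}, consider the ratios $\gamma_{il}=\partial_ig/\partial_lg$. Suppose first that each $\gamma_{il}$ depends only on $(x_i,x_l)$. The identity $\gamma_{il}=\gamma_{ij}/\gamma_{lj}$ shows that $a_i(x_i)=\gamma_{ij}(x_i,0)\,\partial_jg(0)$ does not depend on $j\ne i$, and that $\gamma_{il}=a_i/a_l$. In the variables $u_i=\int_0^{x_i}a_i$, all partial derivatives of $g$ are then equal and positive. Thus $g$ is a strictly increasing function of $\sum_iu_i$. Hence $\|K\|=1$, and assertion 1 of Theorem \ref{t:most} applies.

Otherwise, we may assume that $\gamma_{23}$ depends on $x_1$. It remains to prove (H3) in this case.

\emph{Free sets.} Call an interval $\cV$ \emph{free} if \eqref{eq:H3} holds with $\cV\times\cV$ in place of $\cY\times\cY$, for some $k$, $U$ and $B$. Equivalently, the mean square distance on $\cV\times U$ between $F$ and its $P$-average over $\cV$ in the first variable is at most $C\cE(F)$. Such an inequality applies to functions of more variables: we freeze the extra runs and integrate, since an admissible $G$ stays admissible when some runs are frozen. In particular, two free intervals that overlap in positive measure have a free union, with the product of their two sets $U$.

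Let $X,X'$ be independent input vectors with outputs $Y,Y'$. Let $\tilde Y,\tilde Y'$ be the outputs after one given input is exchanged between $X$ and $X'$. Both pairs have law $P^2$. For an independent vector $Z$ of further outputs, the triangle inequality gives
\begin{equation}\label{eq:swap}
\E\big(F(Y,Y',Z)-F(\tilde Y,\tilde Y',Z)\big)^2\le4\,\cE(F).
\end{equation}
Suppose that $\cV'$ is free with set $U$, and let $\bar F(y,z)$ be the average of $F(y,\cdot,z)$ over $\cV'$. Then
\begin{equation}\label{eq:free1}
\E\big[(F(Y,Y',Z)-\bar F(Y,Z))^2\,\one_{\cV'}(Y')\one_U(Z)\big]\le C\,\cE(F).
\end{equation}
The same holds for $(\tilde Y,\tilde Y')$. With \eqref{eq:swap}, we obtain
\begin{equation}\label{eq:free2}
\E\big[(\bar F(Y,Z)-\bar F(\tilde Y,Z))^2\,\one_{\cV'}(Y')\one_{\cV'}(\tilde Y')\one_U(Z)\big]\le C\,\cE(F).
\end{equation}
We also use the following consequence of the inverse function theorem. If a $C^1$ map has surjective differential at a point, the image of Lebesgue measure on any neighborhood of this point dominates a positive multiple of Lebesgue measure near the image point. As $P$ has a bounded density, we may replace the latter measure by a power of $P$.

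\emph{Step 1: one free interval.} There are interior points $x,x'$ that differ only in the first input and satisfy $\gamma_{23}(x)\ne\gamma_{23}(x')$. Exchange input $1$. At $(x,x')$, the pair $(Y,\tilde Y)$ has invertible differential in $(x_2,x_3)$ and does not depend on $(x_2',x_3')$. The reverse holds for $(Y',\tilde Y')$. So the law of $(Y,Y',\tilde Y,\tilde Y')$ dominates $cP^4$ on a product $\cV_1\times\dots\times\cV_4$ of open intervals. By \eqref{eq:swap} without $Z$, the mean square distance on $\cV_1\times\cV_2$ between $F$ and its average over $\cV_3\times\cV_4$ is at most $C\cE(F)$. Hence $\cV_1$ is free, with $U=\cV_2$.

\emph{Step 2: the interior values.} Call an interior point \emph{good} if its image under $g$ lies in a free open interval. Step 1 provides a good point. Let $x'$ be good, with interval $\cV'$ and set $U$, and let $x$ be an interior point with $x_j=x'_j$ for some $j$. Exchange input $j$. Near $(x,x')$ both $Y'$ and $\tilde Y'$ lie in $\cV'$, and $(Y,\tilde Y)$ has invertible differential in $(x_j,x_j')$. So, on the event $\{Y',\tilde Y'\in\cV'\}$, the law of $(Y,\tilde Y)$ dominates $cP^2$ on $\cV\times\cV$ for some open interval $\cV\ni g(x)$. By \eqref{eq:free2} and \eqref{eq:free1}, $\cV$ is free with set $\cV'\times U$. Thus $x$ is good.

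Any two interior points are joined by two such moves, so all of them are good. By compactness, every compact subinterval of $(g_0,g_1)$ is free.

\emph{Step 3: the extreme values.} Choose a compact interval $\cV'\subset(g_0,g_1)$ that contains $g(x)$ whenever $x_1$ or $x_2$ lies in $[1/3,2/3]$. It is free, with some set $U$. Exchange input $1$. On the event $\{X_1',X_2'\in[1/3,2/3]\}$, which is independent of $(Y,Z)$, the three outputs $Y',\tilde Y,\tilde Y'$ lie in $\cV'$. Let $F_0(z)$ be the average of $\bar F(\cdot,z)$ over $\cV'$. Freeness in the first variable and Jensen's inequality give
\[
\E\big[(\bar F(\tilde Y,Z)-F_0(Z))^2\,\one_{\cV'}(\tilde Y)\one_U(Z)\big]\le C\,\cE(F).
\]
Combining this with \eqref{eq:free2} on the above event yields $\E[(\bar F(Y,Z)-F_0(Z))^2\one_U(Z)]\le C\cE(F)$. With \eqref{eq:free1}, this proves (H3) with the set $\cV'\times U$. $\blacksquare$

\subsection{The information bound under LHS}

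Suppose now that the code depends on a parameter $\theta$ in an open subset of a Euclidean space, and that only the outputs are observed. Their law under LHS is $Q_{n,\theta}$, and one output has law $P_\theta$. The usual Maximum Likelihood Estimator (MLE) is the $Z$-estimator built on the score of $P_\theta$, which ignores the dependence between runs. Theorem \ref{t:all} lets us compare it with all other estimators.

\begin{theorem}\label{t:lan}
Suppose that the following hypotheses hold:
\begin{enumerate}
\item for $\theta$ near $\theta_0$, the codes satisfy (H1)--(H3) with the same $B$, $k$ and $s\ge3d/4$;
\item for each $j$, the law of $(X_j,Y)$ is continuous in total variation at $\theta_0$;
\item $P_\theta$ is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and non-singular information $\mathcal I=\E[\ell\ell^T]$.
\end{enumerate}
With $K$ taken at $\theta_0$, put $\ell_*=(I-K)^{-1}\ell$ and $\mathcal I_*=\E[\ell\,\ell_*^T]$. Then, for every vector $u$,
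\[
\log\frac{dQ_{n,\theta_0+u/\sqrt n}}{dQ_{n,\theta_0}}=\frac{u^T}{\sqrt n}\sum_{i\le n}\ell_*(Y_i)-\frac12u^T\mathcal I_*u+o_p(1)
\]
under $Q_{n,\theta_0}$, and $n^{-1/2}\sum_i\ell_*(Y_i)$ tends in law to $\mathcal N(0,\mathcal I_*)$.
\end{theorem}

\emph{Proof.} We mark with a prime the objects attached to $\theta_0+u/\sqrt n$. Let $p$ and $p'$ be the densities of $P$ and $P'$ with respect to a measure $\nu$ dominating them for all $n$. By hypothesis 2, $p'\to p$ in $L^1(\nu)$ and $\rho_j'\to\rho_j$ in $dx_j\otimes P$-measure. So $\sqrt{p'}(\rho'_j\wedge c)\to\sqrt p\,(\rho_j\wedge c)$ in $L^2$ for every $c$. By (H1), the truncation errors have squared norm at most $B/c$. Therefore
\[
\sqrt{p'}\,\varphi'\to\sqrt p\,\varphi\quad\text{in }L^2(\nu;\cA).
\]
In particular $J'\to J$ in trace norm, and the remark after Theorem \ref{t:all} applies. The laws $Q'_n$, $P'^n$, $P^n$ and $Q_n$ are thus mutually contiguous, and we may work under $P^n$.

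Let $\omega=\sqrt{p'/p}$ and $a=\E[\varphi\,u^T\ell]=S^*(u^T\ell)$. We write
\[
\overline W'_n-\overline W_n=\frac1{\sqrt n}\sum_{i\le n}(\omega\varphi'-\varphi)(Y_i)+\frac1n\sum_{i\le n}\big(\sqrt n(1-\omega)\varphi'\big)(Y_i).
\]
The first term has vanishing variance. By hypothesis 3, its mean $\int\sqrt{p'}\varphi'\,\sqrt n(\sqrt p-\sqrt{p'})\,d\nu$ tends to $-a/2$. Next, $\sqrt n(1-\omega)\,\omega\varphi'\to-\frac12(u^T\ell)\varphi$ in $L^1(P)$, and $\max_i|\omega(Y_i)-1|=o_p(1)$. So the second term also tends to $-a/2$. By \eqref{eq:Lambda},
\[
\log\Lambda'_n-\log\Lambda_n=\langle a,(I-J)^{-1}\overline W_n\rangle-\tfrac12\langle a,(I-J)^{-1}a\rangle+o_p(1).
\]
To this we add the i.i.d.\ expansion \cite[Theorem 7.2]{vdV}
\[
\log\frac{dP'^n}{dP^n}=\frac{u^T}{\sqrt n}\sum_{i\le n}\ell(Y_i)-\frac12u^T\mathcal Iu+o_p(1).
\]
The stated expansion follows, since $I+S(I-J)^{-1}S^*=(I-K)^{-1}$. Finally $R_{\ell_*}=\mathcal I_*$, so Corollary \ref{c:transfer} gives the limit law. $\blacksquare$

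The experiment is thus locally asymptotically normal. By H\'ajek's convolution theorem \cite{Hajek}, the limit law of every regular estimator has $\mathcal N(0,\mathcal I_*^{-1})$ as a convolution factor. The bound is attained by the influence function $\mathcal I_*^{-1}\ell_*$. By Corollary \ref{c:transfer}, the $Z$-estimator with
\[
\psi_\theta=(I-K_\theta)^{-1}\ell_\theta
\]
is therefore efficient under LHS whenever it has its usual influence function $(\E[\psi_{\theta_0}\ell^T])^{-1}\psi_{\theta_0}$ under i.i.d.\ sampling.

The usual influence function of the MLE is $\mathcal I^{-1}\ell$. Expanding the quadratic form shows that its covariance under LHS is $\mathcal I_*^{-1}+R_\iota$, with $\iota=\mathcal I^{-1}\ell-\mathcal I_*^{-1}\ell_*$. Hence the MLE is efficient if and only if $K$ maps the span of the components of $\ell$ into itself.

\subsection{Examples: a Poisson code and an inefficient MLE}

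\emph{A Poisson code.} As in \cite{Hakimi}, let $Y$ given $X=x$ have the Poisson law $P_x$ with mean $\exp(x^T\theta)$. These means lie in a compact interval $[m_-,m_+]\subset(0,\infty)$, so $\sum_yP_x(y)^3/P_{x'}(y)^2$ is bounded in $(x,x')$. Jensen's inequality then gives (H1), and (H2) with $s=d$. Each $P_x$ dominates $c=e^{m_--m_+}$ times one fixed probability law. This gives $\E\,\Var(f(Y)|X)\ge c\,\Var\,\E[f(Y)|X]$ for all $f\in L^2(P)$, and hence (H3) with $k=1$ and $U=\cY$. Theorem \ref{t:all} thus applies to the counts.

\emph{An inefficient MLE.} Let $d=4$, $\theta\in(0,1)$ and
\[
Y=(Y^a,Y^b)=\big(\one\{\max(X_1,X_2)\le\sqrt\theta\},\ \one\{X_3+X_4\bmod1\le\theta\}\big).
\]
The two components are independent Bernoulli variables with parameter $\theta$, and (H1) and (H2) hold with $s=4$. Exchanging input $1$, or input $3$, with a second run changes $Y^a$, or $Y^b$, with positive probability while the output of the second run stays equal to $(0,0)$. By \eqref{eq:swap}, (H3) holds with $k=1$ and $U=\{(0,0)\}$. All constants are locally uniform in $\theta$, so Theorem \ref{t:lan} applies.

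The functions $Y^a-\theta$ and $Y^b-\theta$ are eigenfunctions of $K$, with eigenvalues $2\sqrt\theta/(1+\sqrt\theta)$ and $0$. The MLE is the mean of the $2n$ components. Its asymptotic variance under LHS and the information bound are respectively
\[
\frac{\theta(1-\theta)}{2(1+\sqrt\theta)}\qquad\text{and}\qquad\mathcal I_*^{-1}=\frac{\theta(1-\theta)(1-\sqrt\theta)}2.
\]
The efficiency of the MLE is therefore $1-\theta$, which can be arbitrarily small.

\section{Conclusion and prospects}

For the codes studied here, LHS changes the law of the outputs asymptotically in only one way: it multiplies the variance of the sample mean of each $h_l$ by $1-\kappa_l$. Consistency, rates and limit laws of estimators then follow from their i.i.d.\ counterparts, with the regularity conditions placed on the code. The same operator $K$ gives the efficient estimating function.

Some restrictions should be noted. The dimension is fixed, and contiguity does not give convergence of moments. Hypothesis (H1) also excludes an output that contains one of the inputs. A regression of $Y$ on $X$ is thus not covered and still calls for a direct argument such as that of \cite{Hakimi}.

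Two questions remain open. We do not know whether Theorem \ref{t:mono} holds for $d=2$ or $d=3$; in the first case the likelihood is a sparse three-dimensional permanent. We also do not know how many runs must be discarded when (H3) fails, since Theorem \ref{t:most} only shows that about $n^\beta$ are enough.

\end{document}
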